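\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\allowdisplaybreaks
\begin{document}

\title{What a global observation costs in Federated Learning: Uplink, broadcast and leakage in the Gaussian linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vertical-horizontal federated learning (VHFL), a center holds global features while the clients hold local features and labels. The aim is to reach the accuracy of pooled data, at the communication cost of horizontal training, without disclosing the global features. We determine how far these aims are compatible for Gaussian linear regression with $d\ge3$ global and $d$ local features, bounded weights and bounded cross-correlation. There are $N$ clients with $n$ samples each, and every global record serves $M$ clients. A protocol may interact arbitrarily, upload $U$ bits, broadcast $D$ bits, and leak $L\le D$ bits about the global features beyond their ideal embeddings. If $n$, $U$ and $L$ exceed a constant multiple of $d\log^2(2Nn)$, the minimax squared error is, up to absolute constants, $d/\neff$ with
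\[
\neff=\min\Big\{Nn,\ \frac{Un}{d},\ U+\min\Big(M,\frac Ud\Big)\frac Ld,\ \frac Ud+MD\Big\}.
\]
In this range, pooled accuracy requires either a constant number of uplink bits per sample or a leakage of order $d$ bits per global record. With the former, a variant of VHFL reaches pooled accuracy and leaks only $O(d\log^2(2Nn))$ bits in total. When records are widely shared, there is also a regime in which the error is inversely proportional to the product of uplink and leakage.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a common model on data that remain with their owners. In horizontal federated learning (HFL) the owners hold different samples \cite{mcmahan}. In vertical federated learning they hold different features of the same samples \cite{hardy}. A communication network often has both structures. Each cell keeps its own records, and the center has measurements that describe several neighboring cells at once.

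Wan \emph{et al.} \cite{wan} proposed vertical-horizontal federated learning (VHFL) for this situation. The center sends an embedding of each global record, and the clients return per-sample gradients together with their models. Three benefits are sought together: the accuracy that the global features make possible, nearly the communication cost of HFL, and protection of the global data. The analysis in \cite{wan} concerns the convergence of this iteration. Its communication argument needs the per-sample messages to be short compared with the model, which fails once a client has many more samples than the model has weights. The protection is not quantified.

The underlying design questions therefore remain. Can any training procedure deliver all three benefits? How much of the global observation has to be disclosed? What is gained when one global record serves many clients? We answer these questions, up to absolute constants, for the Gaussian linear model with more samples per client than weights. The lower bound allows any number of rounds and any reuse of samples.

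\subsection{Related works}
For horizontally split data, the cost of estimation in bits was studied in \cite{zhang,garg,braverman,barnes}. These works rely on the machines being independent given the parameter. In the Gaussian location model, a machine must send about $d$ bits to contribute its whole data set. The term $Un/d$ in our result is a bound of this known kind.

For vertically split data, Hadar \emph{et al.} \cite{hadar} proved that two parties who exchange $b$ bits estimate a scalar correlation with squared error of order $1/b$, however they interact. Vector schemes appear in \cite{hadarshayevitz}. Rahmani \emph{et al.} \cite{rahmani} gave nearly tight bounds for covariance estimation, including an interactive two-party bound on the total communication. Sparse and high-dimensional feature-split problems are treated in \cite{tan,scalable}. The closest statistical model is that of Auddy \emph{et al.} \cite{auddy}, who study two-party linear regression under differential privacy, for protocols that use each block of samples once. Gradient steps on fresh blocks, the choice between sending scalars and sending feature vectors, and hard instances that hide the weight in the cross-covariance all appear there, and we use them too. We know of no earlier result that determines the effect of sharing a record among many clients, or that trades uplink against leakage in this setting.

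Our converse uses Talagrand's transportation inequality \cite{talagrand} and a coupling of limited mutual information, in the spirit of \cite{bai}. The first part of Lemma~\ref{lem:gauss} is a transport form of a consequence of Borell's reverse hypercontractivity \cite{borell}. Smoothing a test and then optimizing the amount of smoothing is an idea from \cite{liu}. Measuring what a protocol reveals beyond its intended output goes back to \cite{baryehuda}.

\subsection{Contributions}
The following statements refer to the model of Section~\ref{sec:model}, with sample size and budgets of order at least $d\log^2(2Nn)$.
\begin{enumerate}
\item We find the minimax error as a function of uplink, broadcast, leakage and the degree of sharing, with no logarithmic gap (Theorem~\ref{thm:main}). The main step of the converse shows that a broadcast can be exploited by only about $U/d$ clients, however many listen and reply.
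\item We show that there are three ways to reach pooled accuracy, and that every protocol reaching it pays for one of them (Theorem~\ref{thm:three}). When $n\gg d$, accuracy, the uplink cost of HFL and small leakage cannot be had together. A variant of VHFL achieves accuracy and small leakage with order-optimal uplink.
\item We identify a regime in which $b$ bits in each direction give error of order $d^3/b^2$, whereas unshared records allow no better than $d/b$ (Corollary~\ref{cor:product}).
\end{enumerate}

\section{Vertical-Horizontal Learning under Budgets}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Logarithms are natural.

\subsection{Problem formulation and system model}\label{sec:model}
The $N$ clients form $N/M$ regions of $M$ clients each. Client $j$ has a set $I_j$ of $n$ sample IDs. Clients in the same region have the same IDs, and different regions have disjoint IDs. The center holds a global record $x_l^0\in\mathbb R^d$ for each of the $n_0=Nn/M$ IDs. For $l\in I_j$, client $j$ holds
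\begin{equation}\label{eq:model}
x_{j,l}=\Sigma x_l^0+\zeta_{j,l},\qquad y_{j,l}=\ip{w_0}{x_l^0}+\ip{w}{x_{j,l}}+\xi_{j,l}.
\end{equation}
Here $x_l^0\sim\mathcal N(0,I_d)$, $\zeta_{j,l}\sim\mathcal N(0,I_d-\Sigma\Sigma^\top)$ and $\xi_{j,l}\sim\mathcal N(0,1)$ are all independent. Thus both feature vectors are standard Gaussian, and $\Sigma$ is their cross-covariance. The unknown parameters are \emph{admissible} if
\[
|w_0|\le1,\qquad |w|\le1,\qquad \|\Sigma\|\le1/2.
\]
This is the additive split model of \cite{wan} with linear components and squared loss. The case $M=1$ gives clients with disjoint IDs, and $M>1$ describes a measurement common to neighboring cells.

Let $A$ be the $n_0\times d$ matrix of global records and $A_j$ its submatrix with rows in $I_j$. Let $B_j=(X_j,y_j)$ be the feature matrix and label vector of client $j$. We call $Aw_0$ the \emph{ideal embeddings}. They are what the center would send for prediction if training were already complete.

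\begin{definition}
A protocol has a fixed but arbitrary number of rounds. In each round every client sends a binary word to the center, and the center then broadcasts a binary word. A client's word belongs to a prefix-free set determined by its earlier words and the earlier broadcasts. A broadcast belongs to a prefix-free set determined by the earlier broadcasts. Such a set may consist of the empty word alone. The parties have private coins, and everything may depend on public coins. At the end, the center outputs $(\hat w_0,\hat w)$ using all that it knows.
\end{definition}

Let $\tau$ be the whole transcript and $\beta$ the sequence of broadcasts. For a set $J$ of clients, $\tau_J$ consists of $\beta$ and the words sent by $J$, and $B_J=(B_j)_{j\in J}$. Public coins are included in every transcript at no cost.

\begin{definition}
A protocol has budgets $(U,D,L)$ if, for all admissible parameters, the clients send at most $U$ bits in total in expectation, the center broadcasts at most $D$ bits in expectation, and
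\begin{equation}\label{eq:leak}
I(A;\tau_J\mid Aw_0,B_J)\le L\ \text{bits}\qquad\text{for every set $J$ of clients}.
\end{equation}
The minimax risk $R^*$ is the infimum, over such protocols, of the supremum of $\E[|\hat w_0-w_0|^2+|\hat w-w|^2]$ over admissible parameters.
\end{definition}

The left side of \eqref{eq:leak} is what a coalition that follows the protocol learns about the global records beyond its own data and the ideal embeddings. It never exceeds the expected length of $\beta$, so nothing is lost by assuming $L\le D$.

\subsection{Background technique: Rounded gradient steps}
For $z\in\mathbb R^p$, let $\rd z$ be obtained by rounding each coordinate, independently and without bias, to an adjacent integer. Each coordinate of the error has variance at most $1/4$. With an Elias code \cite{elias}, Jensen's inequality bounds the expected length of $\rd z$ by
\begin{equation}\label{eq:code}
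Cp\log\big(2+\E|z|^2/p\big).
\end{equation}

Fix an estimate, and let $\Delta=(\Delta_0,\Delta_1)=(w_0-\hat w_0,w-\hat w)$ be its error. The residual of a fresh sample is $e=y-\ip{\hat w_0}{x^0}-\ip{\hat w}{x}$, and the descent directions of the squared loss are
\begin{equation}\label{eq:grad}
g_0=\E[e\,x^0]=\Delta_0+\Sigma^\top\Delta_1,\qquad g_1=\E[e\,x]=\Delta_1+\Sigma\Delta_0 .
\end{equation}
Adding $(g_0,g_1)$ to the estimate leaves an error of norm at most $|\Delta|/2$. Because all variables are jointly Gaussian, the expectations in \eqref{eq:grad} do not change when the factor $x^0$ or $x$ is replaced by $\sqrt{\pi/2}$ times its vector of signs.

\subsection{Budgeted VHFL}
Each direction in \eqref{eq:grad} can be estimated at the center or at the clients. Algorithm~\ref{alg} makes these two choices according to the budgets. Training starts from zero and repeats this stage on fresh samples, doubling the batch size $s$ each time. Modes 1 and 4 together form a VHFL exchange. Modes 1 and 3 amount to cloud training, and Mode 2 moves the training of the global weight to the clients. Appendix~\ref{app:upper} specifies the batches and messages.

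\begin{algorithm}
\caption{One stage of budgeted VHFL, with batch size $s$ and uplink allowance $U'$}\label{alg}
\begin{algorithmic}
\STATE The center rounds $(\hat w_0,\hat w)$ and broadcasts it.
\IF{$U'\ge s$}
\STATE Mode 1: clients upload one rounded local residual per sample.
\ELSE
\STATE Mode 2: the center broadcasts the signs of its records; each selected client uploads one $d$-vector.
\ENDIF
\IF{$U'\ge sd$}
\STATE Mode 3: clients upload rounded local residuals and the signs of their features.
\ELSE
\STATE Mode 4: the center broadcasts one noisy embedding per record; each selected client uploads one $d$-vector. A short further exchange cancels the noise that is common to a region.
\ENDIF
\STATE The center forms $\hat g_0$ from Mode 1 or 2 and $\hat g_1$ from Mode 3 or 4, and adds them to $(\hat w_0,\hat w)$.
\end{algorithmic}
\end{algorithm}

\section{Minimax Analysis}
\subsection{Basic assumptions}
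The lower bound needs only the first of the following assumptions.

\begin{assumption}\label{as:low}
$d\ge3$, $U\ge d$ and $n\ge d+\log N$.
\end{assumption}

\begin{assumption}\label{as:up}
$d\ge3$, $L\le D$ and $\min\{n,U,L\}\ge C_0\,d\log^2(2Nn)$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

\begin{remark}
Assumption~\ref{as:up} implies Assumption~\ref{as:low}. It asks that the budgets, which are totals over the whole network, suffice to send the model a logarithmic number of times at logarithmic precision.
\end{remark}

\subsection{Risk bound}
\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let
\begin{equation}\label{eq:neff}
\neff=\neff(n,U,D,L)=\min\Big\{Nn,\ \frac{Un}{d},\ U+\min\Big(M,\frac Ud\Big)\frac Ld,\ \frac Ud+MD\Big\}.
\end{equation}
Under Assumption~\ref{as:low}, $R^*\ge c\min\{1,d/\neff\}$. Under Assumption~\ref{as:up},
\[
R^*\asymp\frac{d}{\neff},
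\]
and budgeted VHFL attains this order in $O(\log(2Nn))$ rounds.
\end{theorem}
The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}. Note that $\neff\ge d$ under Assumption~\ref{as:up}.

The quantity $\neff$ is the number of pooled samples that the protocol is worth. The first term counts all samples. The second counts the samples of the $U/d$ clients that could each upload a model.

The third term governs the global weight. One uplink bit is worth one sample. Beyond this, the best protocol discloses $L/d$ records coordinate by coordinate and lets $\min(M,U/d)$ clients use each of them. No choice of embedding, code or interaction improves on this by more than a constant factor.

The fourth term arises because local and global features may be correlated in an unknown way. To separate their effects, the clients must upload feature vectors or receive embeddings. This term involves $D$ and not $L$. An embedding computed from a good estimate is close to the ideal one, so a little noise hides the difference.

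The main difficulty of the converse lies in the third term. First, an interactive center learns about $w_0$ and can concentrate its messages on that direction, so the leakage cannot simply be divided among fixed coordinates. We perturb $w_0$ orthogonally and reduce the label noise to compensate, which leaves each client's distribution unchanged. Second, a sum of two-party bounds charges a client in full even if it replies with one bit. This gives $ML/d$, but not $UL/d^2$. We therefore compare the true data with data in which part of the label noise is common to a region. Common noise of variance $\lambda^2$ changes the uplink by a divergence of order $\lambda^2U$ only, while it hides a common shift of squared length $\lambda^2d$ at a cost of order $d$. Taking $\lambda^2\asymp d/U$ gives the product term.

\section{Budget Analysis for VHFL Implementation}
Pooling all data gives error of order $d/(Nn)$. The next theorem lists the budgets that preserve this accuracy. Recall that the center holds $n_0=Nn/M$ records.

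\begin{theorem}\label{thm:three}
Let Assumption~\ref{as:up} hold. For $\theta\in(0,1]$ consider the conditions
\begin{enumerate}
\item (cloud training) $U\ge\theta Nnd$;
\item (exchange of embeddings) $U\ge\theta Nn$ and $D\ge\theta n_0$;
\item (HFL on disclosed records) $U\ge\theta Nd$ and $L\ge\theta n_0d$.
\end{enumerate}
Each of them implies $R^*\le Cd/(\theta^2Nn)$. Conversely, if $R^*\le Kd/(Nn)$ for some $K\ge1$, then one of them holds with $\theta=c/K$.
\end{theorem}
\begin{IEEEproof}
Since $n\ge d$, $M\le N$ and $L\le D$, each condition makes all four terms in \eqref{eq:neff} at least $\theta^2Nn$. Conversely, Theorem~\ref{thm:main} makes all four terms at least $2\theta Nn$ with $\theta=c/K$. The second term gives $U\ge\theta Nd$. The third then gives condition 3 or $U\ge\theta Nn$. In the latter case, the fourth gives condition 1 or 2.
\end{IEEEproof}

Condition 2 supports the architecture of \cite{wan}. A constant number of bits per sample on the uplink, and per record on the downlink, gives pooled accuracy. The total leakage can be kept at $O(d\log^2(2Nn))$ bits.

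The converse limits the hope of doing this at the cost of HFL, which is of order $Nd$. Once the uplink falls below a small constant times $Nn$, the leakage needed for pooled accuracy jumps to order $n_0d$. This is as much as broadcasting the sign of every entry of every global record. Encryption may hide such a broadcast from computationally bounded clients, but it cannot shorten it, because the lower bound always applies with $L=D$.

\begin{corollary}\label{cor:product}
Let Assumption~\ref{as:up} hold with $U=D=b$. If $L=b$ and $d^2\le b\le d\min(M,n)$, then $R^*\asymp d^3/b^2$. If instead $M\le d$ or $L\le d^2$, then $R^*\ge cd/b$.
\end{corollary}
\begin{IEEEproof}
In the first case all terms in \eqref{eq:neff} are at least $b^2/d^2$, and the third is at most $2b^2/d^2$. In the second case the third term is at most $2b$.
\end{IEEEproof}

Thus the horizontal structure can overcome the $1/b$ law of two-party estimation. In the range of the corollary, error $\epsilon$ costs order $d^{3/2}/\sqrt\epsilon$ bits instead of $d/\epsilon$. The saving requires both widely shared records and a center willing to disclose them.

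\section{Conclusion}
For the Gaussian linear model under Assumption~\ref{as:up}, we determined the minimax error of learning with a global observation under joint limits on uplink, broadcast and leakage. An exchange of embeddings can reach pooled accuracy with very little leakage, but its uplink must grow with the number of samples. Avoiding that growth forces a leakage of order $d$ bits per global record. The lower bound carries over to any larger family of distributions that contains this model. We have not proved matching upper bounds for nonlinear models, for clients with different distributions, or for links with packet loss. The regime of fewer samples per client than weights also remains open.

\appendices
\section{Proof of the lower bound}\label{app:lower}
Information is measured in nats here, so the budgets in bits remain valid upper bounds. We condition on the public coins. Every divergence bound below is linear in the conditional costs of the protocol, so it may be averaged over these coins afterwards.

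Let $\gamma$ denote the standard Gaussian law in the relevant dimension. Let $W(\nu)$ be the squared quadratic Wasserstein distance from $\nu$ to $\gamma$. We also write $W(V)$ for a random vector $V$ with law $\nu$, and $W(f)$ if $\nu=f\gamma$. Talagrand's inequality \cite{talagrand} states that, in every dimension,
\begin{equation}\label{eq:tal}
W(\nu)\le2\,\KL(\nu\|\gamma).
\end{equation}
For a positive function $\Psi$ and probability laws $\nu,\pi$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log\int\Psi\,d\nu\ge\int\log\Psi\,d\pi-\KL(\pi\|\nu).
\end{equation}
In particular, for $Z\sim\gamma$ and a fixed vector $a$,
\begin{equation}\label{eq:shift}
\log\E\Psi(Z)\ge\E\log\Psi(Z+a)-|a|^2/2.
\end{equation}

\subsection{Three lemmas}
Define $\Gamma_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}\,Z)$, where $Z\sim\gamma$.

\begin{lemma}\label{lem:gauss}
Let $f$ be a bounded probability density with respect to $\gamma$ on $\mathbb R^n$, let $V$ have a finite second moment, and let $\rho^2\le1/2$. Then
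\begin{align}
-\E\log\Gamma_\rho f(Z)&\le\rho^2W(f),\label{eq:g1}\\
-\E\log\Gamma_\rho f(V)-\E\log\Gamma_{-\rho}f(V)&\le4\rho^2\big(W(V)+W(f)\big).\label{eq:g2}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\Gamma_\rho f(z)=\int k(z,y)f(y)\gamma(dy)$, where
\[
\log k(z,y)=-\frac n2\log(1-\rho^2)+\frac{2\rho\ip zy-\rho^2|z|^2-\rho^2|y|^2}{2(1-\rho^2)}.
\]
Let $(G,G')$ be jointly Gaussian with standard marginals and cross-covariance $\rho I$, so that $I(G;G')=\E\log k(G,G')$. Generate $V=G+u$ from $G$, and $Y=G'+u'\sim f\gamma$ from $G'$, by optimal couplings with independent randomization. Then $\E|u|^2=W(V)$, $\E|u'|^2=W(f)$ and $I(V;Y)\le I(G;G')$.

Apply \eqref{eq:gibbs} with $\nu=f\gamma$ and with $\pi$ the law of $Y$ given $V$. Averaging over $V$ gives
\[
-\E\log\Gamma_\rho f(V)\le I(V;Y)-\E\log k(V,Y)\le\E\log k(G,G')-\E\log k(V,Y).
\]
Since $\E\ip u{G'}=\rho\E\ip uG$ and $\E\ip{u'}G=\rho\E\ip{u'}{G'}$, the terms that are linear in $u$ and $u'$ cancel. Hence
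\begin{equation}\label{eq:g3}
-\E\log\Gamma_\rho f(V)\le\frac{\rho^2\big(W(V)+W(f)\big)-2\rho\,\E\ip u{u'}}{2(1-\rho^2)}.
\end{equation}
If $V\sim\gamma$, then $u=0$, and \eqref{eq:g1} follows.

For \eqref{eq:g2}, expand $\E[u\mid G]$ and $\E[u'\mid G']$ in Hermite polynomials. This gives $\E\ip u{u'}=\sum_{i\ge0}a_i\rho^i$, where the $a_i$ do not depend on $\rho$ and $\sum_i|a_i|\le\sqrt{W(V)W(f)}$. Add \eqref{eq:g3} for $\rho$ and for $-\rho$. The terms with even $i$ cancel. The others contribute at most $4\rho^2\sqrt{W(V)W(f)}\le2\rho^2(W(V)+W(f))$ to the numerator, and the denominator is at least $1$.
\end{IEEEproof}

Each party chooses its words using only its data, its coins and the words it has heard. Therefore
\begin{equation}\label{eq:rect}
P(\tau\mid A,B_1,\dots,B_N)=p_\tau(A)\prod_jq_{j,\tau}(B_j),
\end{equation}
where $q_{j,\tau}(B_j)\in[0,1]$ is the probability that client $j$ sends its words in $\tau$ when it is fed the broadcasts in $\tau$. This factor depends on $\tau$ only through $\tau_j:=\tau_{\{j\}}$. The identity holds for any distribution of the data.

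\begin{lemma}\label{lem:bits}
Fix admissible parameters. Let $\mathcal F$ be a function of the data that includes $A$ and given which $B_1,\dots,B_N$ are independent. Then
\[
\sum_j\E\,\KL\big(P_{B_j\mid\mathcal F,\tau}\,\|\,P_{B_j\mid\mathcal F}\big)\le U.
\]
\end{lemma}
\begin{IEEEproof}
For fixed $\tau$ put $\bar q_j=\E[q_{j,\tau}(B_j)\mid\mathcal F]$. By \eqref{eq:rect}, $P(\tau\mid\mathcal F)=p_\tau\prod_j\bar q_j$, and $P_{B_j\mid\mathcal F,\tau}$ has density $q_{j,\tau}/\bar q_j\le1/\bar q_j$ with respect to $P_{B_j\mid\mathcal F}$. Let $\ell_j$ be the number of bits sent by client $j$. Replace that client by one that picks each allowed word of length $\ell$ with probability $2^{-\ell}$ and otherwise aborts, as Kraft's inequality permits. This shows that
\[
\E\big[2^{-\ell_j}/\bar q_j\mid\mathcal F\big]\le\sum_\tau p_\tau\,2^{-\ell_j}\prod_{i\ne j}\bar q_i\le1.
\]
By Jensen's inequality, $\E\log(1/\bar q_j)\le\E\ell_j$. Sum over $j$.
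\end{IEEEproof}

Every density $f_j$ used below is bounded by $1/\bar q_j$. Hence $\log\Gamma_\rho f_j$ has an integrable upper bound, and sums of such terms may be averaged term by term.

We now choose the prior. Fix $r\in(0,1/10]$. Put $k_0=\lfloor d/3\rfloor\ge d/5$ and $\chi=1-2k_0/d\in[1/3,3/5]$. Let $\sigma$ be uniform on $\{\pm1\}^d$, and obtain $\sigma'$ by flipping a uniformly random set of $k_0$ coordinates. Define
\[
\mu=\frac{r\sigma}{\sqrt d},\qquad\mu'=\frac{r\sigma'}{\chi\sqrt d},\qquad v=\mu'-\mu,\qquad\hat v=\frac v{|v|}.
\]
Then $\ip v\mu=0$, and $|v|^2=r^2(\chi^{-2}-1)\le8r^2$ is not random. Given $\sigma$, the numbers $\sigma_iv_i$ are exchangeable and sum to zero. Therefore
\begin{equation}\label{eq:iso}
\E[\hat v\hat v^\top\mid\mu]=\frac{\Pi}{d-1}\preceq\frac{3}{2d}\,\Pi,
\end{equation}
where $\Pi$ is the projection onto $\mu^\perp$. The data will depend on $\mu$ only. The vector $\mu'$ is used only in the analysis.

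\begin{lemma}\label{lem:fano}
Consider admissible parameters indexed by $\mu$, with either $w_0=\mu$ for all $\mu$ or $w=-\mu$ for all $\mu$. Let $P_\mu$ be the law of $(A,\tau)$. If there are reference laws $Q_{\mu'}$, indexed by $\mu'$ alone, with $\E\,\KL(P_\mu\|Q_{\mu'})\le d/10$, then the worst-case risk of the protocol is at least $r^2/50$.
\end{lemma}
\begin{IEEEproof}
We have
\[
I(\mu;A,\tau)\le I(\mu;\mu')+I(\mu;A,\tau\mid\mu')\le d\log2-\log\binom d{k_0}+\E\,\KL(P_\mu\|Q_{\mu'}).
\]
Since $\binom d{k_0}\ge3^{d/5}$, this gives $H(\sigma\mid A,\tau)\ge0.11d$. Given $(A,\tau)$, the center's coins are independent of $\mu$. Estimate $\sigma$ by the signs of $\hat w_0$ or of $-\hat w$. By Fano's inequality for each coordinate and by concavity, the average probability of a wrong sign has binary entropy at least $0.11$, so it exceeds $1/50$. Each wrong sign contributes at least $r^2/d$ to the squared error.
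\end{IEEEproof}

Each reference law below is obtained by running the same protocol on different client data. These data need not follow \eqref{eq:model}, and no budget is assumed for them.

\subsection{Hiding the global weight}
Take $w_0=\mu$, $w=0$ and $\Sigma=0$. The local features are then independent of everything else and can be treated as private coins, and $y_j=A_j\mu+\xi_j$. Fix $\mu$. For a vector $V\in\mathbb R^{n_0}$, write $V_j$ for its restriction to $I_j$.

Let $f_j$ be the density of $\xi_j$ given $(A,\tau)$ with respect to $\gamma$. It is proportional to $q_{j,\tau}(A_j\mu+\cdot)$, so it is a function of $(A\mu,\tau)$. Lemma~\ref{lem:bits} with $\mathcal F=A$ and \eqref{eq:tal} give
\begin{equation}\label{eq:up}
\sum_j\E\,W(f_j)\le2U.
\end{equation}
The matrix $A\Pi$ is independent of $A\mu$ and of all client data $B=(B_j)_j$. Hence
\[
I(A\Pi;\tau\mid A\mu)\le I(A\Pi;\tau,B\mid A\mu)=I(A;\tau\mid A\mu,B)\le L.
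\]
Apply \eqref{eq:tal} conditionally on $(A\mu,\tau)$. We obtain a matrix $G$ whose rows, given $(A\mu,\tau)$, are independent standard Gaussian vectors in $\mu^\perp$, and whose distance to $A\Pi$ satisfies $\E\|A\Pi-G\|_F^2\le2L$. Given $\mu$, the vector $v$ is independent of all these variables. Put $V=A\hat v$ and $V^*=G\hat v$. By \eqref{eq:iso},
\begin{equation}\label{eq:down}
V^*\sim\gamma\ \text{ given }(A\mu,\tau,v),\qquad\E|V-V^*|^2\le3L/d.
\end{equation}
Finally, suppose that for given $A$ and given vectors $z_j$ the labels are generated as $A_j\mu+\rho z_j+\sqrt{1-\rho^2}\,\xi_j$. By \eqref{eq:rect}, the conditional probability of each transcript that is possible under $P_\mu$ is multiplied by
\begin{equation}\label{eq:ratio}
\prod_j\Gamma_\rho f_j(z_j).
\end{equation}
We use four references. In the first two, $\rho=|v|$. In the second and third, $\lambda^2=d/(100U)\le1/100$.

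\subsubsection{Independent noise}
Let $Q^\pm$ correspond to $z_j=\pm V_j$. Under $Q^+$ the labels are $A_j\mu'+\sqrt{1-\rho^2}\,\xi_j$, so we may take $Q_{\mu'}=Q^+$. Divergences are nonnegative, so \eqref{eq:ratio} gives
\[
\KL(P_\mu\|Q^+)\le\KL(P_\mu\|Q^+)+\KL(P_\mu\|Q^-)=-\sum_j\E\big[\log\Gamma_\rho f_j(V_j)+\log\Gamma_{-\rho}f_j(V_j)\,\big|\,v\big].
\]
Apply \eqref{eq:g2} given $(A\mu,\tau,v)$, and bound the conditional value of $W(V_j)$ by the coupling with $V_j^*$. Each ID belongs to $M$ clients. Thus \eqref{eq:up} and \eqref{eq:down} yield
\begin{equation}\label{eq:b1}
\E\,\KL(P_\mu\|Q_{\mu'})\le4\rho^2\Big(2U+\frac{3ML}d\Big)\le Cr^2\Big(U+\frac{ML}d\Big).
\end{equation}

\subsubsection{Noise common to a region}
Put $\bar\rho^2=\rho^2+\lambda^2\le1/2$. Let $Q_{\mu'}$ correspond to the labels
\[
y_j=A_j\mu'+\lambda Z_j+\sqrt{1-\bar\rho^2}\,\xi_j,
\]
where a single unobserved $Z\sim\gamma$ in $\mathbb R^{n_0}$ serves all clients. By \eqref{eq:ratio}, the likelihood ratio to $P_\mu$ is $\E_Z\prod_j\Gamma_{\bar\rho}f_j((\rho V_j+\lambda Z_j)/\bar\rho)$. Use \eqref{eq:shift} with $a=\rho(V^*-V)/\lambda$. The negative logarithm of this ratio is then at most
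\[
\frac{\rho^2|V-V^*|^2}{2\lambda^2}-\sum_j\E_Z\log\Gamma_{\bar\rho}f_j\Big(\frac{\rho V_j^*+\lambda Z_j}{\bar\rho}\Big).
\]
The shift is paid once per record, however many clients share it. Given $(A\mu,\tau,v)$, the function $f_j$ is fixed and the argument of $\Gamma_{\bar\rho}f_j$ is standard Gaussian. Hence \eqref{eq:g1}, \eqref{eq:up} and \eqref{eq:down} give
\begin{equation}\label{eq:b2}
\E\,\KL(P_\mu\|Q_{\mu'})\le\frac{3\rho^2L}{2\lambda^2d}+2(\rho^2+\lambda^2)U\le Cr^2\Big(U+\frac{UL}{d^2}\Big)+\frac d{50}.
\end{equation}

\subsubsection{A random weight}
Let $\Lambda=\max_j\|A_j\|^2$. The bound $P(\|A_j\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ \cite{davidson} and a union bound give $\E\Lambda\le C(n+d+\log N)\le Cn$. With independent standard Gaussian vectors $Z\in\mathbb R^d$ and $Z'_j\in\mathbb R^n$, set
\[
z_j=\Lambda^{-1/2}A_jZ+(I-A_jA_j^\top/\Lambda)^{1/2}Z'_j .
\]
Given $A$, each $z_j$ is standard Gaussian. Let $Q$ correspond to $y_j=\lambda z_j+\sqrt{1-\lambda^2}\,\xi_j$, which involves neither $\mu$ nor $\mu'$. Its likelihood ratio to $P_\mu$ is $\E_{Z,Z'}\prod_j\Gamma_\lambda f_j(z_j-A_j\mu/\lambda)$. Shifting $Z$ by $\sqrt\Lambda\,\mu/\lambda$ turns each argument into $z_j$. Thus \eqref{eq:shift}, \eqref{eq:g1} and \eqref{eq:up} give
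\begin{equation}\label{eq:b3}
\KL(P_\mu\|Q)\le\frac{r^2\E\Lambda}{2\lambda^2}+2\lambda^2U\le Cr^2\frac{Un}d+\frac d{50}.
\end{equation}

\subsubsection{Pure noise}
If $Q$ corresponds to $y_j=\xi_j$, data processing gives
\begin{equation}\label{eq:b4}
\KL(P_\mu\|Q)\le r^2Nn/2.
\end{equation}

\subsection{Hiding the local weight}
Let $\mathbf e_1$ be the first coordinate vector. Take $w_0=\mathbf e_1$, $w=-\mu$ and $\Sigma=\mu\mathbf e_1^\top$, and fix $\mu$. For one sample write $a=\ip{\mathbf e_1}{x^0}$. The label $y=a-\ip\mu x+\xi$ is uncorrelated with $x$ and has variance $2-r^2$. Hence $b=(x,y/\sqrt{2-r^2})$ is standard Gaussian in $\mathbb R^{d+1}$, and
\[
\alpha:=\E[ab]=\Big(\mu,\frac{1-r^2}{\sqrt{2-r^2}}\Big),\qquad|\alpha|^2=\frac1{2-r^2}.
\]
Given $A$, the samples of all clients are independent with laws $\mathcal N(a\alpha,I-\alpha\alpha^\top)$. Define $Q^\pm$ by replacing $\alpha$ with $\alpha\pm(v,0)$. These vectors have norm less than $1$, and $Q_{\mu'}=Q^+$ depends only on $\mu'$.

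Put
\[
b^\parallel=\frac{\ip b\alpha}{|\alpha|},\qquad V=\frac{a-|\alpha|b^\parallel}{\sqrt{1-|\alpha|^2}},\qquad\rho^2=\frac{|v|^2}{1-|\alpha|^2}\le17r^2 .
\]
Since $(v,0)\perp\alpha$, the pair $(a,b^\parallel)$ has the same law in all three cases, and $V$ is standard Gaussian and independent of $b^\parallel$. Under the true law, the component of $b$ orthogonal to $\alpha$ is standard Gaussian and independent of $(a,b^\parallel)$. Under $Q^\pm$, its conditional law changes in one coordinate only: $\ip x{\hat v}$ becomes $\mathcal N(\pm\rho V,1-\rho^2)$.

Collect these variables over the samples of client $j$ into vectors $b_j^\parallel,V_j\in\mathbb R^n$ and a matrix $B_j^\perp$ of orthogonal components. Let $\mathcal F=(A,b_1^\parallel,\dots,b_N^\parallel)$. Under the true law, the distribution of $B_j^\perp$ given $(\mathcal F,\tau)$ depends only on $(b_j^\parallel,\tau_j)$, by \eqref{eq:rect}. Let $f_j$ be the resulting density of $X_j\hat v$ with respect to $\gamma$. Couple this distribution of $B_j^\perp$ optimally with a standard Gaussian matrix, and project the coupling on $(\hat v,0)$. Lemma~\ref{lem:bits}, \eqref{eq:tal} and \eqref{eq:iso} give
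\begin{equation}\label{eq:up2}
\sum_j\E\,W(f_j)\le3U/d.
\end{equation}
Let $\omega_j$ be the coins of client $j$. The transcript $\tau_j$ is a function of $(\beta,B_j,\omega_j)$, and $(B_j^\perp,\omega_j)$ is independent of $(V_j,b_j^\parallel)$. Therefore
\[
I(V_j;\tau_j\mid b_j^\parallel)\le I(V_j;\beta\mid B_j,\omega_j)\le I(A_j,B_j,\omega_j;\beta).
\]
Divide the clients into $M$ groups, each with one client from every region. Within a group the triples $(A_j,B_j,\omega_j)$ are independent, so the right sides sum to at most $H(\beta)\le D$. By \eqref{eq:tal},
\begin{equation}\label{eq:down2}
\sum_j\E\,W\big(P_{V_j\mid b_j^\parallel,\tau_j}\big)\le2MD.
\end{equation}
The likelihood ratio of $(\mathcal F,\tau)$ under the two references, relative to the true law, is $\prod_j\Gamma_{\pm\rho}f_j(V_j)$. Passing from $(A,\tau)$ to $(\mathcal F,\tau)$ can only increase a divergence. Add the two divergences as before, and apply \eqref{eq:g2} to the $j$-th term given $(b_j^\parallel,\tau_j,v)$. With \eqref{eq:up2} and \eqref{eq:down2}, this gives
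\begin{equation}\label{eq:b5}
\E\,\KL(P_\mu\|Q_{\mu'})\le4\rho^2\Big(\frac{3U}d+2MD\Big)\le Cr^2\Big(\frac Ud+MD\Big).
\end{equation}

\subsection{Completing the proof}
The five quantities that multiply $r^2$ in \eqref{eq:b1}--\eqref{eq:b4} and \eqref{eq:b5} have minimum $\neff$, up to constants. So for one of the two families and one of the references,
\[
\E\,\KL(P_\mu\|Q_{\mu'})\le Cr^2\neff+d/50 .
\]
Choose $r^2=c\min\{1,d/\neff\}$, with $c\le1/100$ small enough that the right side is at most $d/10$. Lemma~\ref{lem:fano} gives the lower bound of Theorem~\ref{thm:main}.

\section{Proof of the upper bound}\label{app:upper}
\subsection{One stage}
Let $C_1$ be a large absolute integer, fixed at the end of the next proof. In this subsection, the constants $C$ in error bounds do not depend on $C_1$. The constants hidden in the $O(\cdot)$ bounds on costs may depend on it.

\begin{lemma}\label{lem:stage}
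Let $s=C_1d2^i$ and $\epsilon=2^{1-i}$ for an integer $i\ge0$. Let $n'$ be an integer, and suppose that
\[
L'\le D',\qquad\min\{n',U',L'\}\ge C_1d\log s,\qquad\neff(n',U',D',L')\ge2s.
\]
If the center's estimate has mean squared error at most $\epsilon$, one stage reduces it to at most $\epsilon/2$. The stage takes $O(1)$ rounds and at most $3n'$ fresh IDs per region. It adds $O(U')$, $O(D')$ and $O(L')$ to the bounds on the three costs.
\end{lemma}
\begin{IEEEproof}
The center first replaces its estimate by $\rd{\sqrt s(\hat w_0,\hat w)}/\sqrt s$ and broadcasts it in $O(d\log s)$ bits. Since $d/s=\epsilon/(2C_1)$, the error $\Delta$ now satisfies $\E|\Delta|^2\le1.1\epsilon$. It is independent of the fresh samples. We will estimate each of $g_0$ and $g_1$ in \eqref{eq:grad} with mean squared error at most $Cd/s$.

\emph{Batches.} Suppose that a record allowance $S\in[C_1d,\infty]$ satisfies $s\le\min(M,U'/d)\,S$. Put
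\[
t=\min\{n',\lceil S\rceil,s\},\qquad k=\lceil s/t\rceil,\qquad m=\min(M,k).
\]
List the clients region by region. The batch consists of the first $k$ clients and $t$ fresh IDs in each of their regions. Using also $s\le\min(N,U'/d)\,n'$, we get
\[
t\ge C_1d,\qquad s\le kt\le2s,\qquad k\le N,\qquad kd\le2U'.
\]
The batch involves $t\lceil k/M\rceil\le\max(t,4s/M)\le4\min(S,s)$ global records.

Let $\phi$ be $x^0$, $x$, or $\sqrt{\pi/2}$ times the sign vector of one of them. Given $\Delta$, the batch average of $e\phi$ has mean $g_0$ or $g_1$, respectively. Its part $\xi\phi$ has mean square at most $Cd/(kt)$. For each client, the remaining part is an average of $t$ independent vectors with second moment at most $Cd|\Delta|^2$. By convexity, averaging over clients does not increase this variance bound. The mean squared error of the batch average is therefore at most
\begin{equation}\label{eq:var}
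C(d/s+d\epsilon/t)\le Cd/s.
\end{equation}

\emph{Mode 1} ($U'\ge s$). Take $S=\infty$. For each sample the client uploads $\rd{y-\ip{\hat w}x}$. By \eqref{eq:code}, this takes $O(s)=O(U')$ bits. The center subtracts $\ip{\hat w_0}{x^0}$, multiplies by $x^0$ and averages to get $\hat g_0$. Rounding adds at most $Cd/s$ to \eqref{eq:var}.

\emph{Mode 2} ($U'<s$). The third term of $\neff$ gives $s\le\min(M,U'/d)L'/d$. In particular $L'>d^2$, and we may take $S=C_1L'/d$. The center broadcasts the signs of the records in the batch, using $O(L')$ bits. With $\phi_l=\sqrt{\pi/2}\,\mathrm{sgn}(x_l^0)$, client $j$ uploads $\rd{z_j}$, where
\[
z_j=\frac1{\sqrt t}\sum_l\Big[\big(y_{j,l}-\ip{\hat w}{x_{j,l}}\big)\phi_l-\hat w_0\Big].
\]
Given $\Delta$, the summands are independent, with mean $g_0$ and second moment at most $Cd(1+|\Delta|^2)$. Thus $\E|z_j|^2\le C(t\epsilon+d)=O(d)$, and the uplink is $O(kd)=O(U')$. The identity
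\[
\frac1t\sum_le_{j,l}\phi_l=\frac{z_j}{\sqrt t}+\hat w_0-\frac1t\sum_l\ip{\hat w_0}{x_l^0}\phi_l
\]
lets the center recover the batch average of $e\phi$, up to a rounding error of mean square at most $d/(4kt)$. This is $\hat g_0$.

\emph{Mode 3} ($U'\ge sd$). Proceed as in Mode 1, but also upload $\mathrm{sgn}(x)$ for each sample. The center multiplies by $\sqrt{\pi/2}\,\mathrm{sgn}(x)$ in place of $x^0$ to get $\hat g_1$. The uplink is $O(sd)=O(U')$.

\emph{Mode 4} ($U'<sd$). The fourth term of $\neff$ gives $s\le MD'$. The third gives $2s\le U'+U'L'/d^2\le2U'D'/d$, so we may take $S=D'$. For each record in the batch, the center draws a private $Z_l\sim\mathcal N(0,1)$ and broadcasts
\[
u_l=\rd{\ip{\hat w_0}{x_l^0}+Z_l}.
\]
This takes $O(D')$ bits. Given the data and $\Delta$, the errors $\eta_l=u_l-\ip{\hat w_0}{x_l^0}$ are independent and centered, with variance at most $5/4$. Client $j$ uploads $\rd{z_j}$, where
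\[
z_j=\frac1{\sqrt t}\sum_l\big(y_{j,l}-\ip{\hat w}{x_{j,l}}-u_l\big)x_{j,l}=\frac1{\sqrt t}\sum_l(e_{j,l}-\eta_l)x_{j,l}.
\]
As in Mode 2, the uplink is $O(U')$ and rounding contributes at most $d/(4kt)$. By \eqref{eq:model},
\begin{equation}\label{eq:common}
\frac1{k\sqrt t}\sum_jz_j=\frac1{kt}\sum_{j,l}e_{j,l}x_{j,l}-\frac1{kt}\sum_{j,l}\eta_l\zeta_{j,l}-\Sigma h,\qquad h=\frac1{kt}\sum_{j,l}\eta_lx_l^0 .
\end{equation}
The first term is covered by \eqref{eq:var}, and the second has mean square at most $Cd/s$. Each record occurs at most $m$ times in $h$, so $\E|h|^2\le Cdm/s$. This may be too large by a factor $m$, so the center, which knows $h$, estimates $\Sigma h$ separately.

Let $F$ be the matrix of $2d$ further fresh records of the first region, and put $\psi=F(F^\top F)^{-1}h$. Then $F^\top\psi=h$. The inverse Wishart mean $\E(F^\top F)^{-1}=I/(d-1)$ gives $\E|\psi|^2\le Cm/s$. The center broadcasts $\tilde\psi=\rd{\sqrt{sd}\,\psi}/\sqrt{sd}$. Since $m\le s$, this takes $O(d\log s)$ bits. Moreover,
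\[
\E|F^\top\tilde\psi-h|^2\le d/(2s),\qquad\E|\tilde\psi|^2\le Cm/s.
\]
On these $2d$ IDs, each of the first $m$ clients computes
\[
z'_j=\sum_l\tilde\psi_lx_{j,l}=\Sigma F^\top\tilde\psi+\sum_l\tilde\psi_l\zeta_{j,l}.
\]
Since $\E|z'_j|^2\le Cdm/s$, it can upload $\rd{\sqrt{s/m}\,z'_j}$ in $O(d)$ bits. The $\zeta$ terms and the rounding errors are centered and uncorrelated across these $m$ clients. Hence the average of the rescaled uploads estimates $\Sigma h$ with mean squared error at most $Cd/s$. Adding it to the rounded version of \eqref{eq:common} gives $\hat g_1$.

\emph{Leakage.} Fix a coalition $J$ with coins $\omega_J$. Its transcript is a function of $(\beta,B_J,\omega_J)$, so its leakage is at most $I(A;\beta\mid Aw_0,B_J,\omega_J)$. Enlarge each broadcast of embeddings by the unrounded values $\ip{\hat w_0}{x_l^0}+Z_l$, and apply the chain rule to the broadcasts of all stages. A broadcast other than embeddings contributes at most its expected length. In this stage those lengths total $O(L')$.

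For the embeddings, the conditional mutual information is at most the expected divergence from any law that depends only on $Aw_0$. Choose the law of the values $\ip{w_0}{x_l^0}+Z_l$ and their roundings. The contribution, in nats, is at most
\[
\frac12\sum_l\E\ip{\Delta_0}{x_l^0}^2\le2s\,\E|\Delta_0|^2=O(d)=O(L').
\]

\emph{Update.} After $(\hat g_0,\hat g_1)$ is added to the estimate, the root mean squared error is at most
\[
\tfrac12\sqrt{1.1\epsilon}+\sqrt{Cd/s}\le\big(0.53+\sqrt{C/C_1}\big)\sqrt\epsilon .
\]
This is at most $\sqrt{\epsilon/2}$ when $C_1$ is large enough. The stage uses at most $2n'+2d\le3n'$ fresh IDs per region.
\end{IEEEproof}

\subsection{Combining the stages}
Let $\kappa\in(0,1)$ be a small absolute constant, and put $s_i=C_1d2^i$. Let $T$ be the number of integers $i\ge0$ with $2s_i\le\kappa^2\neff$, so that $T\le\log_2(Nn)$. Start from the zero estimate, whose squared error is at most $2$. For $i=0,\dots,T-1$, run stage $i$ with
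\[
(n',U',D',L')=(\lceil\pi_in\rceil,\pi_iU,\pi_iD,\pi_iL),\qquad\pi_i=\max\Big\{\sqrt{2s_i/\neff},\ \kappa/T\Big\}\le\kappa.
\]
Scaling all four arguments by $\pi_i$ multiplies each term of \eqref{eq:neff} by at least $\pi_i^2$. Hence $\neff(n',U',D',L')\ge2s_i$. Since $\pi_i\ge\kappa/T$ and $s_i\le Nn$, Assumption~\ref{as:up} with $C_0$ large enough gives the other hypotheses of Lemma~\ref{lem:stage}.

Summing a geometric series gives $\sum_i\pi_i\le5\kappa$. For $\kappa$ small enough, the stages together use at most $n$ IDs per region and respect the budgets $(U,D,L)$. By the definition of $T$, the final mean squared error is at most
\[
2^{1-T}=\frac{2C_1d}{s_T}\le\frac{4C_1}{\kappa^2}\cdot\frac d{\neff}.
\]
This proves the upper bound of Theorem~\ref{thm:main}.

\end{document}
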